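# First-Order Game Logic and Modal μ-Calculus with Assignments: A Short Proof of Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abou El Wafa and Platzer showed that first-order game logic and the first-order modal μ-calculus express the same properties, prove the same theorems up to translation, and are complete relative to each other. Their theorem presupposes assignments, two distinct constants (provably distinct, for the calculi) and fresh variables on which the transitions do not depend. This paper gives a short, self-contained proof of all three parts for the original translations. Its core is one identity, which follows from the rolling rule for fixpoints and holds in Boolean algebras that need not be complete. In the algebra of sets of states it gives equi-expressivity. In the Lindenbaum algebras of the two calculi it gives the proof-theoretic parts.

## 1 Introduction

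The modal μ-calculus [6] describes recursion by naming it. A formula $\mu X.\psi$ or $\nu X.\psi$ binds a variable $X$, and a subformula may refer to any number of enclosing binders. Game logic [9] has no such names. Its only recursion is the repetition $\gamma^*$ of a game, and a game is played for a single goal.

Propositionally, this makes game logic strictly weaker [4]. Abou El Wafa and Platzer [1] proved that the difference disappears in the first-order case, where a game can write the name of a fixpoint into a control variable. Their proof first verifies the translation semantically, using dictionaries and a substitution lemma for translated games. Further inductions then derive both round trips and translate proofs in both directions. A later proof [3] reduces the problem to propositional game logic with sabotage [2].

This paper obtains all these results from one observation. Given control variables, *a single goal stores a whole valuation*: the value of $X$ is what the goal says once the name of $X$ has been written into them. The game translating a formula evaluates that formula under the valuation stored in its goal (Proposition 4.3). The proof uses only Boolean laws and the defining property of extremal fixpoints. It therefore applies to formulas modulo provable equivalence just as it applies to sets of states.

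The three parts of the theorem of [1] follow.

1. Both translations preserve meaning in every assignment structure, provided the control variables are fresh and independent of the transitions involved (Corollary 4.4).
2. For signatures with assignments, quantifiers and enough fresh variables, both translations preserve and reflect provability, and both round trips are provable (Theorem 5.5).
3. Under these assumptions, each calculus is complete relative to the other logic (Corollary 5.6).

No completeness theorem is used, and no derivation about a translated loop has to be constructed. The translations and calculi are those of [1]. That paper leaves some side conditions informal and uses $0\neq1$ without listing it as an axiom. Section 5.1 makes these points explicit.

## 2 Preliminaries

Let $f$ be a map from a partial order to itself. Write $\mu f$ for the least $u$ with $f(u)\le u$ and $\nu f$ for the greatest $u$ with $u\le f(u)$, if these exist. For monotone $f$ they are fixpoints. Where they exist, both depend monotonically on $f$ in the pointwise order. In a Boolean algebra, $\nu f=\neg\mu(\neg f\neg)$, and either side exists if the other does.

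The following rule is standard [7].

**Lemma 2.1 (Rolling).** *Let $g:P\to Q$ and $e:Q\to P$ be monotone maps between partial orders, and let $\sigma\in\{\mu,\nu\}$. If $w=\sigma(e\circ g)$ exists, then $\sigma(g\circ e)$ exists and equals $g(w)$.*

*Proof.* Let $\sigma=\mu$. Since $e(g(w))=w$, the element $g(w)$ is a fixpoint of $g\circ e$. Suppose $g(e(u))\le u$. Then $e(g(e(u)))\le e(u)$, so $w\le e(u)$ and $g(w)\le g(e(u))\le u$. For $\sigma=\nu$, reverse both orders. ∎

## 3 Structures, Syntax and Semantics

Fix a first-order signature with equality and constants $0,1$. Fix also a set of *transition symbols* that includes the assignment $x:=\theta$ for every object variable $x$ and term $\theta$.

Literals $p$ and transition symbols $a$ are called *atoms*. The letter $\Lambda$ denotes a set of atoms that contains $0=0$ and is closed under negating literals. An expression is *over* $\Lambda$ if all its atoms lie in $\Lambda$. Write $\top$ for $0=0\lor0\ne0$ and $\bot$ for its negation.

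### 3.1 Syntax

The formulas of the first-order modal μ-calculus $L_\mu$ are
$$\psi::=p\mid X\mid\psi\lor\psi\mid\psi\land\psi\mid\langle a\rangle\psi\mid[a]\psi\mid\mu X.\psi\mid\nu X.\psi .$$
A formula is *closed* if it has no free propositional variable $X$. The *dual* $\overline\psi$ negates all literals and exchanges $\lor$ with $\land$, $\langle a\rangle$ with $[a]$, and $\mu$ with $\nu$. It leaves propositional variables unchanged. On closed formulas it serves as negation and defines $\to$ and $\leftrightarrow$.

The formulas and games of first-order game logic $GL$ are
$$\varphi::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid\langle\gamma\rangle\varphi,\qquad
\gamma::=a\mid{?\varphi}\mid\gamma\cup\gamma\mid\gamma;\gamma\mid\gamma^*\mid\gamma^d .$$
Abbreviate $\gamma\cap\delta\equiv(\gamma^d\cup\delta^d)^d$ and $\gamma^\times\equiv((\gamma^d)^*)^d$.

In [1] each propositional variable also has a complement, but a binder for one excludes the other from its scope. The closed formulas are therefore the same up to bound renaming. Free propositional variables in the sense of [1] can be treated as further literals. Section 4 then covers them too, provided that, as in [1], their values do not depend on the control variables.

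### 3.2 Algebraic Semantics

A *$\Lambda$-algebra* is a Boolean algebra $B$ with an element $[\![p]\!]$ for each literal of $\Lambda$ and a monotone map $[\![a]\!]:B\to B$ for each transition of $\Lambda$. Complementary literals have complementary values. A *$\Lambda$-subalgebra* is a Boolean subalgebra that contains these elements and is closed under these maps.

Boolean connectives are interpreted by the operations of $B$. For a valuation $\Omega$ of propositional variables in $B$, put
$$\begin{aligned}
[\![X]\!]_\Omega&=\Omega(X), &
[\![\sigma X.\psi]\!]_\Omega&=\sigma\big(u\mapsto[\![\psi]\!]_{\Omega[X\mapsto u]}\big)\quad(\sigma\in\{\mu,\nu\}),\\
[\![\langle a\rangle\psi]\!]_\Omega&=[\![a]\!]([\![\psi]\!]_\Omega), &
[\![[a]\psi]\!]_\Omega&=\neg[\![a]\!](\neg[\![\psi]\!]_\Omega).
\end{aligned}$$
A game denotes a map on *goals* $D\in B$:
$$\begin{aligned}
[\![\langle\gamma\rangle\varphi]\!]&=[\![\gamma]\!]([\![\varphi]\!]), &
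[\![?\varphi]\!](D)&=[\![\varphi]\!]\land D,\\
[\![\gamma\cup\delta]\!](D)&=[\![\gamma]\!](D)\lor[\![\delta]\!](D), &
[\![\gamma;\delta]\!](D)&=[\![\gamma]\!]([\![\delta]\!](D)),\\
[\![\gamma^*]\!](D)&=\mu\big(v\mapsto D\lor[\![\gamma]\!](v)\big), &
[\![\gamma^d]\!](D)&=\neg[\![\gamma]\!](\neg D).
\end{aligned}$$
Thus $\cap$ denotes pointwise meet, and $[\![\gamma^\times]\!](D)=\nu(v\mapsto D\land[\![\gamma]\!](v))$. A superscript names the algebra where necessary.

The required fixpoints need not exist. Call $B$ a *game algebra* if every game over $\Lambda$ has a value at every goal. For a finite set $F$ of propositional variables, call $B$ a *$\mu_F$-algebra* if every $L_\mu$-formula over $\Lambda$ whose free and bound propositional variables lie in $F$ has a value under every valuation $F\to B$.

In such algebras the usual structural inductions go through, since they need only the facts preceding Lemma 2.1. Values are monotone in $D$ and $\Omega$, depend only on the free variables, and are invariant under bound renaming. Moreover, if the substitution captures no propositional variable,
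$$[\![\overline\psi]\!]_{\neg\Omega}=\neg[\![\psi]\!]_\Omega,\qquad
[\![\psi[\rho/X]]\!]_\Omega=[\![\psi]\!]_{\Omega[X\mapsto[\![\rho]\!]_\Omega]}.\tag{1}$$

### 3.3 Assignment Structures

An *assignment structure* is a first-order structure with $0\ne1$, together with a relation $R_a$ on the set $\mathcal S$ of states for each transition $a$. A state maps object variables to elements of the structure, and $x:=\theta$ has its usual meaning.

The power set $\mathcal P(\mathcal S)$ is an algebra in which $[\![p]\!]$ is the set of states satisfying $p$ and
$$[\![a]\!](D)=\{\omega:(\omega,\omega')\in R_a\text{ for some }\omega'\in D\}.$$
All fixpoints exist in it [12], and the resulting values are the semantics of [1].

A variable $y$ is *independent* of $a$ if $(\omega,\omega')\in R_a$ implies $(\omega[y\mapsto b],\omega'[y\mapsto b])\in R_a$ for every element $b$.

## 4 Equi-Expressivity

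### 4.1 Embedding Game Logic Into Modal μ-Calculus

This direction is well known [10]. Fix two propositional variables $Y,Z$. A formula $\varphi$ becomes a closed formula $\varphi^\sharp$, and a game $\gamma$ becomes a formula $\gamma^\sharp$ whose only free propositional variable $Y$ stands for the goal:
$$\begin{aligned}
p^\sharp&\equiv p, & (\neg\varphi)^\sharp&\equiv\overline{\varphi^\sharp},\\
(\varphi_1\lor\varphi_2)^\sharp&\equiv\varphi_1^\sharp\lor\varphi_2^\sharp, & (\langle\gamma\rangle\varphi)^\sharp&\equiv\gamma^\sharp[\varphi^\sharp/Y],\\
a^\sharp&\equiv\langle a\rangle Y, & (?\varphi)^\sharp&\equiv\varphi^\sharp\land Y,\\
(\gamma\cup\delta)^\sharp&\equiv\gamma^\sharp\lor\delta^\sharp, & (\gamma;\delta)^\sharp&\equiv\gamma^\sharp[\delta^\sharp/Y],\\
(\gamma^d)^\sharp&\equiv\overline{\gamma^\sharp}, & (\gamma^*)^\sharp&\equiv\mu Z.\big(Y\lor(\gamma^\sharp)'\big).
\end{aligned}$$
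The prime exchanges the names $Y$ and $Z$ throughout. No substitution here captures a propositional variable.

**Proposition 4.1 (Embedding).** *If $Y,Z\in F$, then every $\mu_F$-algebra is a game algebra, and in it $[\![\varphi]\!]=[\![\varphi^\sharp]\!]$ and $[\![\gamma]\!](D)=[\![\gamma^\sharp]\!]_{Y\mapsto D}$.*

*Proof.* Use simultaneous induction on $\varphi$ and $\gamma$. By (1), each clause of the translation evaluates to the corresponding clause of the semantics. In particular, $[\![(\gamma^*)^\sharp]\!]_{Y\mapsto D}=\mu(v\mapsto D\lor[\![\gamma]\!](v))$, so this fixpoint exists. ∎

### 4.2 Embedding Modal μ-Calculus Into Game Logic

A *register* for $F$ consists of distinct object variables $c_1,\dots,c_k$ with $k\geq1$, called *control variables*, and pairwise distinct codes $d_X\in\{0,1\}^k$ for $X\in F$. The following game sets the register to $X$, and the following formula tests for $X$:
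$$s_X\equiv(c_1:=d_{X,1};\dots;c_k:=d_{X,k}),\qquad t_X\equiv(c_1=d_{X,1}\land\dots\land c_k=d_{X,k}).$$
Their values in an algebra are also written $s_X$ and $t_X$.

Following [1], translate a formula $\psi$ with propositional variables in $F$ into a game $\psi^\circ$:
$$\begin{aligned}
p^\circ&\equiv{?p};(?\bot)^d, & X^\circ&\equiv s_X,\\
(\psi_1\lor\psi_2)^\circ&\equiv\psi_1^\circ\cup\psi_2^\circ, & (\psi_1\land\psi_2)^\circ&\equiv\psi_1^\circ\cap\psi_2^\circ,\\
(\langle a\rangle\psi)^\circ&\equiv a;\psi^\circ, & ([a]\psi)^\circ&\equiv a^d;\psi^\circ,\\
(\mu X.\psi)^\circ&\equiv s_X;(?t_X;\psi^\circ)^*;{?\neg t_X}, & (\nu X.\psi)^\circ&\equiv s_X;((?t_X)^d;\psi^\circ)^\times;(?\neg t_X)^d.
\end{aligned}$$
For closed $\psi$ put $\psi^\flat\equiv\langle\psi^\circ\rangle\top$.

Only three properties of the register matter. In the next definition, think of $B_0$ as the predicates that do not depend on the control variables.

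**Definition 4.2.** Let $B$ be a game algebra over all atoms and $B_0$ a $\Lambda$-subalgebra. A register for $F$ is *external* to $B_0$ if, for all $X,X'\in F$, $D\in B$ and $u\in B_0$:

- **(R1)** $s_X(D)\in B_0$ and $s_X(u)=u$;
- **(R2)** $s_X(D)=s_X(t_X\land D)$;
- **(R3)** $t_X\land t_{X'}=\bot$ if $X\ne X'$.

The valuation *stored* in $D$ is then $\Omega_D:F\to B_0$, given by $\Omega_D(X)=s_X(D)$.

**Proposition 4.3 (Counterembedding).** *Suppose a register for $F$ is external to the $\Lambda$-subalgebra $B_0$ of a game algebra $B$. Then $B_0$ is a $\mu_F$-algebra. For every $\psi$ over $\Lambda$ with propositional variables in $F$, and every $D\in B$,*
$$[\![\psi^\circ]\!]^B(D)=[\![\psi]\!]^{B_0}_{\Omega_D}.\tag{2}$$
*In particular, $[\![\psi^\flat]\!]^B=[\![\psi]\!]^{B_0}$ if $\psi$ is closed.*

*Proof.* Show by induction on $\psi$, for all $D$ at once, that the right side of (2) exists and equals the left side. For a variable this is the definition of $\Omega_D$. For a literal it holds because $(?\bot)^d$ has constant value $\top$. The cases $\lor$, $\land$, $\langle a\rangle$ and $[a]$ follow directly from the induction hypothesis, since $B_0$ is a $\Lambda$-subalgebra.

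Consider $\sigma X.\psi$ with $\sigma\in\{\mu,\nu\}$, and fix $D$. By the induction hypothesis, the monotone map $g=[\![\psi^\circ]\!]$ takes $B$ into $B_0$. Define a monotone map $e:B_0\to B$ by
$$e(u)=(\neg t_X\land D)\lor(t_X\land u)=(t_X\lor D)\land(\neg t_X\lor u).$$
It overwrites the value stored for $X$ and nothing else. Indeed, (R1)–(R3) give, for $X'\ne X$,
$$s_X(e(u))=s_X(t_X\land u)=u,\qquad s_{X'}(e(u))=s_{X'}(t_{X'}\land D)=s_{X'}(D).\tag{3}$$
So $\Omega_{e(u)}=\Omega_D[X\mapsto u]$, and the induction hypothesis at the goal $e(u)$ reads
$$g(e(u))=[\![\psi]\!]^{B_0}_{\Omega_D[X\mapsto u]}\qquad(u\in B_0).\tag{4}$$

By the semantics of games, $[\![(\sigma X.\psi)^\circ]\!](D)=s_X(w)$ for $w=\sigma(e\circ g)$. This uses the first expression for $e$ if $\sigma=\mu$ and the second if $\sigma=\nu$. The fixpoint $w$ exists because $B$ is a game algebra. Now (3), Lemma 2.1 and (4) give
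$$s_X(w)=s_X(e(g(w)))=g(w)=\sigma(g\circ e)=[\![\sigma X.\psi]\!]^{B_0}_{\Omega_D},$$
including the existence of the last value. This completes the induction.

Finally, by (R1)–(R3), every valuation $\Omega:F\to B_0$ is stored in the goal $\bigvee_{X\in F}(t_X\land\Omega(X))$. Hence $B_0$ is a $\mu_F$-algebra. ∎

**Corollary 4.4 (Equi-expressivity).** *In every assignment structure:*

1. *$[\![\varphi]\!]=[\![\varphi^\sharp]\!]$ for every $GL$-formula $\varphi$.*
2. *$[\![\psi]\!]=[\![\psi^\flat]\!]$ for every closed $L_\mu$-formula $\psi$, provided the control variables occur in no literal of $\psi$ and are independent of its transitions.*

*Proof.* Part 1 is Proposition 4.1.

For part 2, let $B=\mathcal P(\mathcal S)$ and let $B_0$ consist of the sets that are invariant under changing control variables. It contains the values of the literals of $\psi$. By independence it is closed under the transitions of $\psi$. Conditions (R1)–(R3) are immediate from the meaning of assignment and $0\ne1$. So $[\![\psi^\flat]\!]^B=[\![\psi]\!]^{B_0}$.

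The algebra $B_0$ is closed under arbitrary unions and intersections. If a monotone map on $B$ preserves $B_0$, its transfinite iterations from $\emptyset$ and from $\mathcal S$ therefore stay in $B_0$. Its least and greatest fixpoints are thus the same in both algebras. By induction on formulas, $[\![\psi]\!]^{B_0}=[\![\psi]\!]^B$. ∎

Under the hypothesis of part 2, $\psi$ is equivalent to $\psi^{\flat\sharp}$, which has only two propositional variables. This is the collapse of the variable hierarchy noted in [1].

## 5 Proof Calculi

From now on the signature also has the transitions $x:=*$, and $\exists x$ abbreviates $\langle x:=*\rangle$.

Each transition symbol *mentions* a set of object variables, which for assignments are the visible ones. To make fresh control variables available, assume that finitely many transition symbols always leave infinitely many variables unmentioned. This holds, for example, if each symbol mentions only finitely many.

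Transition symbols are closed under the renaming $a\mapsto a_x^y$ that exchanges $x$ and $y$. It acts accordingly on the mentioned variables and fixes symbols that mention neither. The formula $\varphi_x^y$ results from renaming every atom of $\varphi$.

### 5.1 The Two Calculi

Both calculi have modus ponens, all propositional tautologies, and the *first-order axioms*. These are the equality axioms, $0\ne1$, and
$$\begin{array}{lll}
(\exists\mathrm I) & \varphi[\theta/x]\to\exists x\,\varphi,\\
(\mathrm V) & \exists x\,\varphi\to\varphi & (x\text{ not free in }\varphi),\\
(:=) & \langle x:=\theta\rangle\varphi\leftrightarrow\exists y\,(y=\theta\land\varphi_x^y) & (y\text{ not mentioned in }\varphi,\theta).
\end{array}$$

The calculus for $L_\mu$ adds renaming of bound propositional variables, the axiom $\psi[\mu X.\psi/X]\leftrightarrow\mu X.\psi$, and the rules
$$\frac{\psi\to\rho}{\langle a\rangle\psi\to\langle a\rangle\rho},\qquad\frac{\psi[\rho/X]\to\rho}{\mu X.\psi\to\rho}.$$

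The calculus for $GL$ adds the axioms
$$\begin{gathered}
\langle?\chi\rangle\varphi\leftrightarrow\chi\land\varphi,\qquad
\langle\gamma\cup\delta\rangle\varphi\leftrightarrow\langle\gamma\rangle\varphi\lor\langle\delta\rangle\varphi,\qquad
\langle\gamma;\delta\rangle\varphi\leftrightarrow\langle\gamma\rangle\langle\delta\rangle\varphi,\\
\langle\gamma^d\rangle\varphi\leftrightarrow\neg\langle\gamma\rangle\neg\varphi,\qquad
\langle\gamma^*\rangle\varphi\leftrightarrow\varphi\lor\langle\gamma\rangle\langle\gamma^*\rangle\varphi
\end{gathered}$$
and the rules
$$\frac{\varphi\to\chi}{\langle\gamma\rangle\varphi\to\langle\gamma\rangle\chi},\qquad\frac{\varphi\lor\langle\gamma\rangle\chi\to\chi}{\langle\gamma^*\rangle\varphi\to\chi}.$$

Write $T\vdash_\mu\psi$ and $T\vdash_{GL}\varphi$ for derivability with the members of $T$ as extra axioms. All formulas in derivations are closed. This loses no closed theorem, because replacing the free propositional variables of a derivation by $\top$ preserves axioms and rule applications.

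Three details left implicit in [1] are fixed as follows.

*Distinct constants.* The axiom $0\ne1$ holds in every assignment structure and cannot be omitted. The other axioms have a one-element model, in which $\mu X.\nu X'.X$ is false but its $\flat$-translation is true.

*Substitution.* The formula $\varphi[\theta/x]$ is formed atom by atom, and $(\exists\mathrm I)$ applies when this is defined for every atom of $\varphi$. It is always defined for literals. It is defined and changes nothing if $\theta\equiv x$, or if the atom is a transition mentioning neither $x$ nor a variable of $\theta$. A signature may define it for further transitions. The familiar instances for first-order $\varphi$ are then derivable by renaming bound variables.

*Free variables.* These are defined as usual in dynamic logic:
$$FV(\langle\gamma\rangle\varphi)=FV(\gamma)\cup(FV(\varphi)\setminus MB(\gamma)),$$
and likewise for $[a]\psi$ and $\gamma;\delta$. All other constructs take the union over their parts, with $FV(X)=\emptyset$. The free variables of an atom are those it mentions, not counting the occurrence as target of an assignment. The must-bound set $MB(\gamma)$ is $\{x\}$ for $x:=\theta$ and $x:=*$, and is empty for other transitions, tests and repetitions. It takes unions over $;$ and intersections over $\cup$, and it ignores ${}^d$.

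These definitions pass through the translations.

**Lemma 5.1 (First-order axioms).** *Let $A(\varphi)$ be an instance of $(\exists\mathrm I)$, $(\mathrm V)$ or $(:=)$ in one calculus. Let $\tau$ be the translation into the other logic, where the register for $\flat$ avoids the parameters $x,y,\theta$ of $A$. Then $\tau$ commutes with the substitution or renaming in $A$, and $A(\varphi^\tau)$ is an axiom of the other calculus.*

*Proof.* Both translations copy the atoms of $\varphi$, possibly negating literals. Only $\flat$ adds atoms. These mention no variables other than control variables, so the substitution and the renaming fix them. This proves everything except the side condition of $(\mathrm V)$. For that, simultaneous induction gives
$$FV(\varphi^\sharp)\subseteq FV(\varphi),\qquad FV(\gamma^\sharp[\rho/Y])\subseteq FV(\gamma)\cup(FV(\rho)\setminus MB(\gamma))\quad\text{for all }\rho,$$
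and induction on $\psi$ gives $FV(\psi^\circ)\subseteq FV(\psi)\cup\{c_1,\dots,c_k\}$. ∎

### 5.2 Soundness and Lindenbaum Algebras

**Lemma 5.2 (Soundness).** *Interpret a $GL$-derivation in a game algebra, or an $L_\mu$-derivation with propositional variables in $F$ in a $\mu_F$-algebra, over the atoms of the derivation. If the hypotheses and first-order axioms used have value $\top$, then so does every line.*

*Proof.* An implication has value $\top$ exactly if the value of its antecedent is below that of its consequent. Tautologies and modus ponens are sound in any Boolean algebra, and the monotonicity rules are sound for monotone maps. The axioms for $?$, $\cup$, $;$ and ${}^d$ restate their semantics. The fixpoint axioms and rules state, using (1) for $L_\mu$, that $\mu f$ is a fixpoint of $f$ and lies below every $u$ with $f(u)\le u$. ∎

Fix one of the calculi and a set $T$ of hypotheses. Let $|\varphi|$ be the class of a closed formula modulo provable equivalence from $T$. The classes form a Boolean algebra ordered by provable implication. By the monotonicity rule, $[\![p]\!]=|p|$ and $[\![a]\!](|\varphi|)=|\langle a\rangle\varphi|$ make it an algebra over all atoms, the *Lindenbaum algebra*.

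Call it $G$ for game logic and $M$ for the μ-calculus. The classes of formulas over $\Lambda$ form $\Lambda$-subalgebras $G_\Lambda$ and $M_\Lambda$.

**Lemma 5.3 (Lindenbaum).** *For every $\Lambda$ and $F$, $G_\Lambda$ is a game algebra and $M_\Lambda$ is a $\mu_F$-algebra. In each, the value of a closed formula over $\Lambda$ of the respective logic is its own class.*

*Proof.* For $G_\Lambda$, prove $[\![\varphi]\!]=|\varphi|$ and $[\![\gamma]\!](|\chi|)=|\langle\gamma\rangle\chi|$ by simultaneous induction on $\varphi$ and $\gamma$. Each game construct other than repetition is handled by its axiom. The axiom and rule for repetition say that $|\langle\gamma^*\rangle\chi|$ is the least $v$ with $|\chi|\lor[\![\gamma]\!](v)\le v$.

For $M_\Lambda$, prove by induction on $\psi$ that if $\Omega(X)=|\rho_X|$ with each $\rho_X$ closed and over $\Lambda$, then $[\![\psi]\!]_\Omega$ is the class of $\psi$ with each free $X$ replaced by $\rho_X$. Only the case $\sigma X.\psi$ needs an argument. Let $\chi$ result from $\psi$ by replacing the free variables other than $X$. By the induction hypothesis, the map in the semantic clause is $f:|\rho|\mapsto|\chi[\rho/X]|$. The fixpoint axiom and rule give $\mu f=|\mu X.\chi|$. The map $\neg f\neg$ is $|\rho|\mapsto|\overline\chi[\rho/X]|$, so they also give $\nu f=\neg|\mu X.\overline\chi|=|\nu X.\chi|$. ∎

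By Proposition 4.1, $M$ is a game algebra as well.

**Lemma 5.4 (Registers).** *Fix a register and let $\Lambda$ consist of the atoms that mention no control variable. The register is external to $G_\Lambda$ in $G$, and to $M_\Lambda$ in $M$.*

*Proof.* The argument is the same in both calculi. If $y$ is not free in $\chi$, then
$$\vdash\exists y\,(\chi\land\varphi)\leftrightarrow\chi\land\exists y\,\varphi.\tag{5}$$
From left to right use monotonicity and $(\mathrm V)$. Conversely, $(\exists\mathrm I)$ gives $\varphi\to(\chi\to\exists y\,(\chi\land\varphi))$, and monotonicity and $(\mathrm V)$ replace the first $\varphi$ by $\exists y\,\varphi$.

Let $d\in\{0,1\}$. For a fresh variable $y$ outside the register, axiom $(:=)$ reads
$$\vdash\langle c_i:=d\rangle\varphi\leftrightarrow\exists y\,(y=d\land\varphi_{c_i}^y).\tag{6}$$
The right side mentions neither $c_i$ nor any control variable absent from $\varphi$. Applying (6) to the $k$ assignments in turn shows that $s_X$ takes its values in the subalgebra.

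If $\chi$ does not mention $c_i$, then (5), (6) and the instance $d=d\to\exists y\,(y=d)$ of $(\exists\mathrm I)$ yield
$$\begin{gathered}
\vdash\langle c_i:=d\rangle\top,\qquad
\vdash\langle c_i:=d\rangle(\chi\land\varphi)\leftrightarrow\chi\land\langle c_i:=d\rangle\varphi,\\
\vdash\langle c_i:=d\rangle(c_i=d\land\varphi)\leftrightarrow\langle c_i:=d\rangle\varphi .
\end{gathered}$$
The first two give $s_X(u)=u\land s_X(\top)=u$ for $u$ in the subalgebra, which completes (R1). For (R2), move each conjunct $c_i=d_{X,i}$ of $t_X$ outward past the assignments to $c_k,\dots,c_{i+1}$ by the second formula, and delete it by the third. Condition (R3) follows from $0\ne1$ and the equality axioms. ∎

In particular, $\varphi\leftrightarrow\langle s_X\rangle\varphi$ is derivable whenever $\varphi$ mentions no control variable. Postulating it, as [1] does, adds nothing to these calculi.

### 5.3 Relating the Proof Calculi

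Below, each application of $\flat$ may use any register whose control variables are not mentioned in the formula being translated.

**Theorem 5.5 (Equi-potency).** *Under the assumptions of this section, let $T\cup\{\varphi\}$ be a set of $GL$-formulas and $U\cup\{\psi\}$ a set of closed $L_\mu$-formulas. Then:*

1. *$\vdash_\mu\psi^{\flat\sharp}\leftrightarrow\psi$.*
2. *$T\vdash_{GL}\varphi$ if and only if $T^\sharp\vdash_\mu\varphi^\sharp$.*
3. *$\vdash_{GL}\varphi^{\sharp\flat}\leftrightarrow\varphi$.*
4. *$U\vdash_\mu\psi$ if and only if $U^\flat\vdash_{GL}\psi^\flat$.*

*Proof.* *Part 1.* Form $M$ without hypotheses, and let $\Lambda$ be as in Lemma 5.4. Lemma 5.3 and Propositions 4.1 and 4.3 give
$$|\psi^{\flat\sharp}|=[\![\psi^{\flat\sharp}]\!]^M=[\![\psi^\flat]\!]^M=[\![\psi]\!]^{M_\Lambda}=|\psi|.$$

*Part 2, left to right.* Form $M$ with hypotheses $T^\sharp$. It is a game algebra in which every $GL$-formula $\chi$ has value $|\chi^\sharp|$. So the members of $T$ have value $\top$. The same holds for the equality axioms and $0\ne1$, which the calculi share.

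Any other first-order axiom $A(\chi)$ is built by Boolean connectives and atomic modalities from $\chi$, a substituted or renamed copy of $\chi$, and literals. By Lemma 5.1 its value is therefore $|A(\chi^\sharp)|=\top$. Lemma 5.2 gives $|\varphi^\sharp|=\top$.

*Part 2, right to left.* Fix a derivation of $\varphi^\sharp$ from $T_0^\sharp$, where $T_0\subseteq T$ is finite. Let $F$ consist of $Y$, $Z$ and the propositional variables of the derivation. Choose a register for $F$ that avoids $T_0$, $\varphi$, the derivation and the parameters of its axioms. Form $G$ with hypotheses $T$, and let $\Lambda$ be as in Lemma 5.4.

By Proposition 4.3, $G_\Lambda$ is a $\mu_F$-algebra, so Proposition 4.1 applies to it too. Together with Lemma 5.3, these propositions give
$$[\![\rho]\!]^{G_\Lambda}=|\rho^\flat|,\qquad[\![\chi^\sharp]\!]^{G_\Lambda}=[\![\chi]\!]^{G_\Lambda}=|\chi|$$
for all closed $L_\mu$-formulas $\rho$ over $\Lambda$ with propositional variables in $F$, and all $GL$-formulas $\chi$ over $\Lambda$.

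By the second identity, the members of $T_0^\sharp$, the equality axioms used and $0\ne1$ have value $\top$. By the first identity and Lemma 5.1, every other first-order axiom $A(\rho)$ used has value $|A(\rho^\flat)|=\top$. Lemma 5.2 gives $|\varphi|=[\![\varphi^\sharp]\!]^{G_\Lambda}=\top$, that is, $T\vdash_{GL}\varphi$.

*Part 3.* The $\sharp$-translation of this equivalence is part 1 for the formula $\varphi^\sharp$. Apply part 2.

*Part 4.* By part 1, $U\vdash_\mu\psi$ is equivalent to $U^{\flat\sharp}\vdash_\mu\psi^{\flat\sharp}$. By part 2, this is equivalent to $U^\flat\vdash_{GL}\psi^\flat$. ∎

**Corollary 5.6 (Relative completeness).** *Let validity refer to any class of assignment structures in which each variable is independent of the transitions that do not mention it. Then every valid formula of $GL$ and every valid closed formula of $L_\mu$ is provable from the translation of a valid formula of the other logic.*

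*Proof.* If $\varphi$ is valid, so is $\varphi^\sharp$ by Corollary 4.4, and $\vdash_{GL}\varphi^{\sharp\flat}\to\varphi$ by Theorem 5.5. If $\psi$ is valid, so is $\psi^\flat$, and $\vdash_\mu\psi^{\flat\sharp}\to\psi$. ∎

## 6 Related Work

The theorem and the translation $\flat$ are due to Abou El Wafa and Platzer [1, §4.2 and §5.3]. The equation $\Omega(X)=s_X(D)$ already appears there, as a side condition for the variables marked by a dictionary, and the two fixpoints are compared by a direct calculation. Here that equation defines the valuation for all variables. This removes the dictionaries and their substitution lemma and turns the comparison into an instance of the rolling rule. The argument also proves that the fixpoints exist, which is what allows it to replace the syntactic arguments of [1]. The axiomatization of differential equations in [1] is a separate result and is not treated here.

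The same authors later proved the equivalence over neighborhood structures by a propositional reduction [3]. It builds on their theory of game logic with sabotage [2], which passes through recursive game logic and obtains completeness from that of the modal μ-calculus. Xu, Abou El Wafa and Brieger [13] formalized the semantic translation from sabotage games to the μ-calculus.

The tools used here are standard. The two-variable translation of game logic is Pauly's [10]. The rolling rule belongs to the fixpoint calculus [7]. Lindenbaum algebras are familiar models of the μ-calculus; see Santocanale [11]. Equations (3) are McCarthy's read-over-write laws for a store [8]. Finite mutable state has been treated algebraically for program transformations in KAT + B! [5].

## 7 Conclusion

With assignments, two distinct constants and fresh control variables, the goal of a game can store a valuation. The rolling rule then turns the fixpoint of a repetition into the fixpoint of a formula. Since this holds in every game algebra with an external register, one induction accounts for the equal expressive power, the equal deductive power and the mutual relative completeness of the two logics.

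## References

[1] N. Abou El Wafa and A. Platzer. First-order game logic and modal μ-calculus. arXiv:2201.10012, 2022.

[2] N. Abou El Wafa and A. Platzer. Complete game logic with sabotage. In *LICS*, 2024. arXiv:2404.09873.

[3] N. Abou El Wafa and A. Platzer. Differential equations as fixpoints and games. arXiv:2504.03495, 2025.

[4] D. Berwanger, E. Grädel and G. Lenzi. The variable hierarchy of the μ-calculus is strict. *Theory of Computing Systems* 40, 2007.

[5] N. B. B. Grathwohl, D. Kozen and K. Mamouras. KAT + B! In *CSL-LICS*, 2014.

[6] D. Kozen. Results on the propositional μ-calculus. *Theoretical Computer Science* 27, 1983.

[7] Mathematics of Program Construction Group. Fixed-point calculus. *Information Processing Letters* 53, 1995.

[8] J. McCarthy. Towards a mathematical science of computation. In *IFIP Congress*, 1962.

[9] R. Parikh. Propositional game logic. In *FOCS*, 1983.

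[10] M. Pauly. *Logic for Social Software*. PhD thesis, University of Amsterdam, 2001.

[11] L. Santocanale. Completions of μ-algebras. *Annals of Pure and Applied Logic* 154, 2008.

[12] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5, 1955.

[13] J. Xu, N. Abou El Wafa and M. Brieger. Formalizing game and fixpoint logics: Translations and a generalized Bekić principle. In *CPP*, 2027. arXiv:2612.42284.
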